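\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\emin}{\varepsilon_{\min}}
\newcommand{\emix}{\varepsilon_{\rm mix}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cW}{\mathcal W}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\title{\bf Minimax Weak Oracle Rates for the Multi-Prior Lasso in High-Dimensional Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Findings from earlier studies can sharpen a high-dimensional generalized linear model, but their quality is rarely known. Xu, Liang, Ma and Zhang (2026) proved a weak oracle property for a Lasso that weights $M$ such priors. To gain over the ordinary Lasso, their theorem needs some priors to be individually accurate and the others to be clearly worse. It also concerns an unspecified minimizer of a nonconvex criterion. We give a polynomial-time weighting rule under which the unique Lasso solution has the weak oracle property for arbitrary priors that are independent of the responses. Let $\emin$ be the error of the best prior and $\emix$ that of the best mixture of priors. For well-conditioned designs, the sup-norm error and the signal strength needed for exact selection are of order
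\[
\min\Big\{\sqrt{\tfrac{\log p}{n}},\ \ \emin+\sqrt{\tfrac{\log M}{n}},\ \ \emix+\sqrt{\tfrac{\log M}{n}}+\emix^{1/2}\big(\tfrac Mn\big)^{1/4}\Big\},
\]
apart from a factor of at most $(\log M)^{1/4}$ in the last summand. In the Gaussian model, the rate that our estimator attains is minimax up to constants for every pair $(\emin,\emix)$. Consistent weights are obtained under a separation of the smallest possible order.
\end{abstract}

\section{Introduction}

A genomic study typically measures far more covariates than subjects, and effects smaller than $\sqrt{\log p/n}$ cannot be located from its data alone. Related studies often report coefficient values or lists of relevant variables. \citet{jiang} call such reports priors. Their Prior Lasso converts a prior into predicted responses and fits a generalized linear model (GLM) to a blend of these and the observed responses. Unlike the transfer learning method of \citet{tian}, it needs no raw external data.

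Priors differ in quality, so they have to be weighted. \citet{xu} estimate the weights and the coefficients jointly, with an entropy penalty on the weights. Their Theorem 2.1 states that some minimizer of the criterion selects no irrelevant variable, has a small sup-norm error, and spreads its weight over the reliable priors. The theorem gives no gain when all priors are inaccurate, even if a mixture of them is exact. It assumes a gap between reliable and unreliable priors, and signals strong enough for the ordinary Lasso to find. Moreover, the minimizer it refers to cannot always be identified from the data (Remark~\ref{rem:local}).

We ask what the best rate in this weak oracle property is for a computable estimator, when nothing is assumed about the quality of the priors.

The question is one of aggregation in the sup-norm. Optimal aggregation rates are known for squared and Kullback--Leibler losses \citep{tsybakov,rigollet}, but these losses do not control single coordinates sharply. The closest result is due to \citet{gold}, who builds on \citet{dl}. In Gaussian models he selects a single candidate, in any $\ell_q$ norm, with a remainder that is logarithmic in $M$ for $q\ge2$. For mixtures he discretizes the simplex, which leaves a remainder of order $\sqrt{M\log n/n}$. In work on misspecified linear bandits, \citet{lsw} fit an $M$-dimensional model in the sup-norm at the cost of multiplying its approximation error by $\sqrt M$. They and \citet{du} show that avoiding this factor can take exponentially many queries. \citet{maran} study the same amplification for least squares. When the best mixture has error $n^{-1/2}$, both discretization and amplification give at least $\sqrt{M/n}$. We show that the correct order is $M^{1/4}/\sqrt n$, up to a logarithm.

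This paper keeps the Lasso step of \citet{xu} and replaces their weighting rule. First, we prove a finite-sample weak oracle property for the unique solution of a convex problem. It needs none of their three conditions on the priors. The rate is the best of those offered by no prior, the best single prior and the best mixture, and the weights do not need to know which is best. Second, we prove a matching lower bound for both estimation and selection. Third, we recover their weight consistency, and their rates faster than $n^{-1/2}$, when the priors are separated enough for this to be possible. Our setting is narrower than theirs in one important respect: the priors must not be fitted to the responses being analyzed.

Section~\ref{sec:method} describes the estimator, its guarantees and its computation. Section~\ref{sec:disc} discusses limitations. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

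Let $X\in\mathbb R^{n\times p}$ be a fixed design with columns $X_j$, and let $p,M\ge2$. The responses $Y_i$ are independent with densities $\exp\{y\theta_i-b(\theta_i)+c(y)\}$, where $\theta=X\beta^*$, $b$ is finite on $\mathbb R$, and $b''>0$. Let $S$ be the support of $\beta^*$ and $s=|S|$. Write
\[
F(\beta)=\frac1n\sum_{i=1}^n b\big((X\beta)_i\big),\qquad l(\beta;Y)=F(\beta)-\frac1nY^\top X\beta .
\]
The priors are vectors $\beta^{(1)},\dots,\beta^{(M)}\in\mathbb R^p$, with predicted responses $Y^{(m)}=b'(X\beta^{(m)})$. They are treated as fixed, which by conditioning covers priors independent of $Y$. The standard basis vectors are $\mathbf e_j$.

\citet{xu} minimize
\[
l(\beta;Y)+\eta\sum_mw_m\big\{l(\beta;Y^{(m)})-l(\beta^{(m)};Y^{(m)})\big\}+\tau\sum_mw_m\log w_m+\lambda_0\|\beta\|_1
\]
over $\beta$ and over $w$ in the simplex. Put $\delta_m=\|\beta^{(m)}-\beta^*\|_2^2$ and $a_n=n^{-\gamma}\log n/(1+\eta)$, where $\gamma\in(0,1/2]$. Their reliable priors are $\cA=\{m:\delta_m=O(sa_n^2)\}$. Under their Conditions 1--6 and restrictions on $\tau$ and $p$, they obtain a minimizer such that, with probability tending to one,
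\begin{gather}
\widehat\beta_{S^c}=0,\qquad \|\widehat\beta_S-\beta_S^*\|_\infty=O_p(a_n),\label{old1}\\
\textstyle\sum_{m\in\cA}w_m\to1,\qquad w_m\asymp1/|\cA|\quad(m\in\cA).\label{old2}
\end{gather}

\subsection{Score-Calibrated Multi-Prior Lasso}

For fixed weights, the criterion above is a Lasso with an adjusted response $\widetilde Y$. Our estimator has the same form:
\begin{equation}\label{lasso}
\widehat\beta=\arg\min_\beta\big\{l(\beta;\widetilde Y)+\lambda\|\beta\|_1\big\}.
\end{equation}
It depends on $\widetilde Y$ only through $X^\top\widetilde Y/n$, which we call the score of $\widetilde Y$. Define
\[
u=\frac{X^\top Y}{n},\qquad u^*=\mathbb Eu,\qquad u^{(m)}=\frac{X^\top Y^{(m)}}{n},\qquad u(w)=\sum_mw_mu^{(m)} .
\]
Let $\cW$ be either the simplex or the hyperplane $\{\sum_mw_m=1\}$. All results hold for both choices. The quality of the priors is measured by
\[
\varepsilon_m=\|u^{(m)}-u^*\|_\infty,\quad \varepsilon(w)=\|u(w)-u^*\|_\infty,\quad \emin=\min_m\varepsilon_m,\quad \emix=\min_{w\in\cW}\varepsilon(w).
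\]
To first order, $\varepsilon_m$ is the quantity bounded in Condition 5(ii) of \citet{xu}. Clearly $\emix\le\emin$.

Fix $\alpha\in(0,1/6)$ and a temperature $T>0$. Let $\sigma^2$ be the known variance bound of Condition~\ref{c2} below, and put $\sigma_n=\sigma/\sqrt n$. Set
\begin{gather*}
\lambda_p=\sigma_n\sqrt{2\log(2p/\alpha)},\qquad \lambda_M=8\sigma_n\sqrt{2\log(4M^2/\alpha)},\\
\ell=\min\{\log(2p),2M\},\qquad L=\lceil M\ell^3\rceil,\qquad \bar K=\lceil\sqrt{2M}\rceil .
\end{gather*}
Let $V$ be the span of the vectors $u^{(m)}-u^{(1)}$, so that $\dim V\le M-1$. Let $\clip(x;y,t)$ be the point of $[y-t,y+t]$ nearest to $x$. The response $\widetilde Y$ is built in five steps, with ties broken by a fixed rule.

\medskip\noindent\textbf{Step 1: thinning.}
Starting from $J=\emptyset$, scan $j=1,\dots,p$. Add $j$ to $J$ if
\[
\max\{v_j-v_i:v\in V,\ \|v\|_\infty\le1\}>1/2\quad\text{for every $i$ already in $J$}.
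\]
Write $\|x\|_J=\max_{j\in J}|x_j|$.

\medskip\noindent\textbf{Step 2: indirect estimates.}
Let $\mathcal G$ be the set of $g\in\mathbb R^p$ supported on $J$ with $\|g\|_1\le1$ and $\|g\|_\infty\le1/L$. For each $j\in J$, find the smallest $K_j\ge0$ for which some $g_j\in\mathcal G$ satisfies
\begin{equation}\label{repr}
v_j=K_j\,g_j^\top v\qquad\text{for all }v\in V .
\end{equation}
Sort $J$ by decreasing $K_j$, and let $R_j$ be the position of $j$. Put
\[
t_j=\sigma_n\sqrt{2\log(4R_j^2/\alpha)},\qquad \check u_j=u_j^{(1)}+K_jg_j^\top(u-u^{(1)}),\qquad \widehat u_j=\clip(\check u_j;u_j,t_j).
\]

\medskip\noindent\textbf{Step 3: lower bounds on the errors of the priors.}
Put
\[
\widehat\phi=\max\Big\{1,\ \frac Ln\max_{j\in J}\|Xg_j\|_2^2\Big\},\qquad h=\bar K\sigma_n\sqrt{2\widehat\phi\,\{\ell+\log(1/\alpha)\}/L},
\]
and $J_k=\{j\in J:K_j\le k\}$. Let $\Pi$ consist of the following probability vectors on $J$:
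\begin{itemize}
\item for each pair $(m,m')$, the point mass at a maximizer of $|u_j^{(m)}-u_j^{(m')}|$ over $J$;
\item for each $m$ and each $k\in\{1,\dots,\bar K\}$ with $J_k\ne\emptyset$, the vector supported on $J_k$ with $\pi^{mk}_j\propto\exp(|\check u_j-u_j^{(m)}|/h)$.
\end{itemize}
Define
\[
\widehat\varepsilon_m=\max\Big\{0,\ \max_{j\in J}\big(|u_j-u_j^{(m)}|-t_j\big),\ \max_{\pi\in\Pi}\sum_j\pi_j|u_j-u_j^{(m)}|-\lambda_M\Big\}.
\]

\medskip\noindent\textbf{Step 4: weights.}
Let $\widehat m$ minimize $\widehat\varepsilon_m$, and put $\widetilde u_j=\clip(\widehat u_j;u_j^{(\widehat m)},\widehat\varepsilon_{\widehat m})$ for $j\in J$. Let $\widetilde w$ minimize $\|u(w)-\widetilde u\|_J$ over $\cW$.

\medskip\noindent\textbf{Step 5: entropy weights and a safeguard.}
Let $\bar w$ be the probability vector with $\bar w_m\propto\exp\{-l(\beta^{(m)};Y)/T\}$. Take $\widehat w=\bar w$ if $\|u(\bar w)-u(\widetilde w)\|_\infty\le58\lambda_M$, and $\widehat w=\widetilde w$ otherwise. Finally, take $\widetilde Y=\sum_m\widehat w_mY^{(m)}$ if $\|u(\widehat w)-u\|_\infty\le2\lambda_p$, and $\widetilde Y=Y$ otherwise.

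\begin{remark}
The estimate $\check u_j$ averages over many coordinates. It has little noise, but it multiplies $\emix$ by about $K_j$. The direct estimate $u_j$ is unbiased, but using it on $R$ coordinates costs $\sigma_n\sqrt{\log R}$. Few coordinates can have a large $K_j$, and Step 2 exploits this. Steps 3 and 4 keep the amplified bias from spoiling an accurate single prior. They test each prior where it appears to be most wrong. The exponential weights make this choice stable enough for the test to reuse the same data.
\end{remark}

\textbf{A Toy Example.}
Take a linear model with a well-conditioned design and $M\asymp\log p\asymp n^{1/6}$. Suppose that every prior is at a fixed distance from $\beta^*$, but that $\beta^*$ is a mixture of the priors. Then $\cA$ is empty, and the Lasso rate is $n^{-5/12}$. Theorem~\ref{main} gives $\sqrt{\log n/n}$. If the mixture has error $n^{-1/2}$, it gives $n^{-11/24}$ up to a logarithm. Lists of variables fit the same scheme in the linear model. Take as priors $0$ and $\mathbf e_j$ for each listed $j$, and let $\cW$ be the hyperplane. Then $\emix=0$ as soon as the lists jointly cover $S$.

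\subsection{Statistical properties}

Let $H=X^\top\operatorname{diag}\{b''(X\beta^*)\}X/n$ and $B=\max_{i,j}|X_{ij}|$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Let $\phi$ be the maximum of $1$ and the eigenvalues of all principal submatrices of $X^\top X/n$ of order at most $L$. The letters $c$ and $C$ denote positive universal constants.

\begin{condition}\label{c1}
There are $b_s>0$, $c_0\in(0,1)$, $c_1\ge0$ and $d_0\in(0,\infty]$ such that
\begin{itemize}
\item[(i)] $\|H_{SS}^{-1}\|_\infty\le b_s$;
\item[(ii)] $\|H_{S^cS}H_{SS}^{-1}\|_\infty\le1-c_0$;
\item[(iii)] the eigenvalues of $X_S^\top\operatorname{diag}\{|X_j|\circ|b'''(X_S\beta_S)|\}X_S$ are at most $c_1n$ whenever $j\le p$ and $\|\beta_S-\beta^*_S\|_\infty\le d_0$. Here $\circ$ is the entrywise product.
\end{itemize}
\end{condition}

\begin{condition}\label{c2}
Each column has $\|X_j\|_2^2\le n$. There is $\omega\in(0,\infty]$ such that $b''(\theta_i+x)\le\sigma^2$ for all $i$ and $|x|\le\omega$, and $n\sigma^2\omega^2\ge2B^2L\log(4M^2p^2/\alpha)$.
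\end{condition}

Condition~\ref{c1} is Condition 1 of \citet{xu} with its constants named, and it goes back to \citet{fanlv}. Condition~\ref{c2} replaces their tail condition. For linear and logistic regression one can take $\omega=\infty$, so that it only normalizes the columns. A finite $\omega$ covers Poisson regression. Neither condition restricts the quality of the priors or the smallest signal. We also do not bound the largest eigenvalue of the whole matrix $H$. Their Condition 4(ii) does, which forces $p=O(n)$ in a standardized linear model.

The rate involves one combinatorial quantity. For $\rho\in[0,1]$, let $N(\rho)$ be the largest order of a real square matrix that has rank at most $M-1$, unit diagonal, and off-diagonal entries in $[-\rho,\rho]$. Thus $N(0)=M-1$ and $N(1)=\infty$. With the convention $x/0=\infty$ for all $x\ge0$, define
\[
\Psi(x)=\sup_{0\le\rho\le1}\min\Big\{\frac x\rho,\ \sigma_n\sqrt{\log(2N(\rho))}\Big\}
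\]
and
\[
r_n=\min\big\{\lambda_p,\ \ \emin+\lambda_M,\ \ \Psi(\emix)+\sqrt\phi\,\lambda_M\big\}.
\]

\begin{theorem}\label{main}
There is a universal constant $C_*\ge29$ such that the following holds for any priors and any $T>0$. Under Condition~\ref{c2}, with probability at least $1-4\alpha$,
\begin{equation}\label{score}
\|X^\top\widetilde Y/n-u^*\|_\infty\le C_*r_n .
\end{equation}
Suppose that Condition~\ref{c1} also holds. On the same event, for every $\lambda>0$ with
\begin{equation}\label{window}
\frac{8C_*r_n}{c_0}\le\lambda\le\bar\lambda:=\min\Big\{\frac{d_0}{2b_s},\ \frac{c_0}{16c_1sb_s^2}\Big\},
\end{equation}
problem \eqref{lasso} has a unique minimizer, and
\begin{equation}\label{wop}
\widehat\beta_{S^c}=0,\qquad\|\widehat\beta_S-\beta_S^*\|_\infty\le2b_s\lambda .
\end{equation}
In particular, $\widehat\beta$ has the signs of $\beta^*$ if $\min_{j\in S}|\beta_j^*|>2b_s\lambda$.
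\end{theorem}

\begin{proposition}\label{psi}
For all $x\ge0$,
\begin{align*}
\Psi(x)&\ge c\big\{x+\sigma_n\sqrt{\log M}+(x\sigma_n)^{1/2}M^{1/4}\big\},\\
\Psi(x)&\le C\big\{x+\sigma_n\sqrt{\log M}+(x\sigma_n)^{1/2}(M\log M)^{1/4}\big\}.
\end{align*}
\end{proposition}

The first term of $r_n$ shows that bad priors never worsen the Lasso rate. The second matches the best prior without any gap between good and bad priors. The third applies even when every prior is bad. For example, suppose that $\sigma$, $\phi$, $b_s$ and $1/c_0$ are bounded and that $\emix\lesssim\sqrt{\log M/(Mn)}$. Then signals of order $\sqrt{\log(M/\alpha)/n}$ are selected exactly. The theorem of \citet{xu} requires signals of larger order than $\sqrt{\log p/n}$, however good the priors are.

The next theorem shows that $r_n$ cannot be improved for any pair of error levels.

\begin{theorem}\label{lower}
Consider the Gaussian linear model, with $\sigma=1$. Let $H_0$ be a $p\times p$ correlation matrix of rank at most $n-M$ whose off-diagonal entries are at most $\{M\log(2p)\}^{-1/2}$ in absolute value. Let $0\le x_2\le x_1$. There exist a design, $M$ priors, a number
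\[
a\ge c\min\Big\{\sqrt{\log p/n},\ \ x_1+\sqrt{\log M/n},\ \ \Psi(x_2)\Big\},
\]
and a finite set $\mathcal F$, consisting of $0$ and vectors of the form $\pm a\mathbf e_j$, with these properties.
\begin{itemize}
\item[(i)] Every $\beta^*\in\mathcal F$ has $\emin\le x_1$ and $\emix\le x_2$. Conditions \ref{c1} and \ref{c2} hold with $b_s=5/4$, $c_0=1/8$, $c_1=0$ and $d_0=\omega=\infty$. Also $\phi$ is at most its value for $H_0$.
\item[(ii)] Every estimator satisfies
\[
\max_{\beta^*\in\mathcal F}P\big(\|\widehat\beta-\beta^*\|_\infty\ge a/2\big)\ge\tfrac15,\qquad
\max_{\beta^*\in\mathcal F}P\big(\operatorname{supp}\widehat\beta\ne\operatorname{supp}\beta^*\big)\ge\tfrac15 .
\]
\end{itemize}
\end{theorem}

If $p\le n-M$, one can take $H_0=I$. If $n\ge CM\log^4(2p)$, one can take the normalized Gram matrix of a random sign matrix with $n-M$ rows. With positive probability, Hoeffding's inequality bounds its off-diagonal entries as required, and the restricted isometry property of order $L$ gives $\phi\le2$. The latter property holds with high probability once there are $CL\log p$ rows \citep{bddw}. In both regimes, for a fixed small $\alpha$, Theorems \ref{main} and \ref{lower} agree up to constants.

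We turn to the weights. Define the divergences
\begin{align*}
D_m^-&=F(\beta^*)+F(\beta^{(m)})-2F\big((\beta^*+\beta^{(m)})/2\big),\\
D_m^+&=F(2\beta^*-\beta^{(m)})+F(\beta^{(m)})-2F(\beta^*).
\end{align*}
In the linear model, $D_m^+=4D_m^-=\|X(\beta^{(m)}-\beta^*)\|_2^2/n$.

\begin{theorem}\label{weights}
Assume Condition~\ref{c2} and $T\ge\log(M/\alpha)/n$. Let $\cA$ be any nonempty set of priors with $\max_{m\in\cA}D_m^+\le C_0T$. Put
\[
\kappa=e^{C_0+3},\quad q_m=\frac{\kappa e^{-D_m^-/T}}{|\cA|},\quad q=\sum_{m\notin\cA}q_m,\quad r_\cA=\max_{m\in\cA}\varepsilon_m+\sum_{m\notin\cA}q_m\varepsilon_m .
\]
With probability at least $1-6\alpha$,
\[
\sum_{m\in\cA}\bar w_m\ge1-q,\qquad \frac{1-q}{\kappa|\cA|}\le\bar w_m\le\frac{\kappa}{|\cA|}\quad(m\in\cA),
\]
and the conclusions of Theorem~\ref{main} hold with $\min(r_n,r_\cA)$ in place of $r_n$.
\end{theorem}

\begin{corollary}\label{cor}
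Assume the hypotheses of Theorem 2.1 of \citet{xu}, with fixed priors, $\cA\ne\emptyset$, and constants uniform in $m$. Let $\alpha\to0$ slowly enough, and assume Condition~\ref{c2} with bounded $\sigma$. Let $\lambda$ be a large constant multiple of $\lambda_0/(1+\eta)$.
\begin{itemize}
\item[(a)] If $\lambda_0/(1+\eta)\gg\sqrt{\log M/n}$, then the estimator \eqref{lasso} satisfies \eqref{old1}. Their separation assumption, Condition 6, is not needed.
\item[(b)] Suppose that $\tau/\eta\gg\log M/n$, and that $D_m^+=O(\delta_m)$ on $\cA$. The latter is automatic in the linear model. If $T$ is a small constant multiple of $\tau/\eta$, then \eqref{lasso} satisfies \eqref{old1} and $\bar w$ satisfies \eqref{old2}.
\end{itemize}
\end{corollary}

\begin{remark}\label{rem:local}
Some restriction like those in (a) and (b) is necessary. Take a Gaussian linear model with $p=2$ orthogonal columns of signs, and priors $\mathbf e_1$ and $(1+1/n)\mathbf e_1$. Let $\gamma=1/5$, $b_s=\log n$, $\lambda_0=n^{-3/10}$, $\eta=n^2$ and $\tau=\eta a_n^2$. Whichever prior equals $\beta^*$, the other has $(\eta/\tau)\delta_m\ge n^2$ for large $n$, and all hypotheses of \citet{xu} hold. The two laws of $Y$ are within $n^{-1/2}$ in total variation, while the two parameters differ by $1/n\gg a_n$. So no estimator satisfies \eqref{old1} under both laws, and none satisfies \eqref{old2} under both. The minimizer in their theorem therefore cannot always be chosen as a function of the data.

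The order $\log M/n$ is also sharp. For $M\le p+1$, Case 1 of Appendix~\ref{app:lower} gives $M$ priors at squared distances of this order from each other. One of them equals $\beta^*$, and no procedure can consistently identify it.
\end{remark}

\subsection{Computation}

Step 1 solves at most $p^2$ linear programs. Step 2 solves at most $p$ more, since \eqref{repr} and the constraint $g_j\in\mathcal G$ are linear in $(K_j,K_jg_j)$. None of these involves $Y$. Step 4 is one further linear program, and the other operations are explicit. A single convex Lasso fit completes the procedure, so no initial value or alternation is needed.

In Theorem~\ref{main}, only $\lambda$ depends on the quality of the priors. For estimation this dependence can be removed by Lepski's method, as applied to the Lasso by \citet{clw}. Suppose that $b_s$ and $c_0$ are known and that $\lambda_1=8C_*\lambda_p/c_0\le\bar\lambda$. For $\lambda=\lambda_1,\lambda_1/2,\dots$, down to $\sigma_n$, intersect the cubes with center $\widehat\beta(\lambda)$ and radius $2b_s\lambda$. Stop before the intersection becomes empty or the minimizer ceases to exist. By \eqref{wop}, all cubes with $\lambda\ge\lambda_*=8C_*r_n/c_0$ contain $\beta^*$, and one of them has $\lambda<2\lambda_*$. Every point of the final intersection is therefore within $8b_s\lambda_*$ of $\beta^*$.

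\section{Discussion}\label{sec:disc}

We have determined the best rate in the weak oracle property with multiple priors, and attained it with a computable estimator. Priors help as soon as some mixture of them is accurate. If the mixture is accurate enough, learning its weights costs only $\sqrt{\log M/n}$.

Several limitations remain. Outside the linear model, a list of variables must be converted into coefficients on an independent sample. For priors fitted to $Y$ itself, our proof retains only the term $\lambda_p$. The lower bound concerns Gaussian responses, and it does not address the dependence on $b_s$, $c_0$ or $\phi$. The minimax rate is exact in terms of $\Psi$, but the explicit bounds on $\Psi$ differ by $(\log M)^{1/4}$, which reflects the gap in the bounds on $N(\rho)$. Finally, the constants in Steps 3 and 5 were chosen for the proofs, and we have not studied the procedure numerically.

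\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{psi}}

Put $d=M-1$. The upper bound on $N(\rho)$ is due to \citet{alon}, and we recall the argument. Let $A$ be an admissible matrix of order $N$. Its $k$th entrywise power has rank at most $Q=\binom{d+k-1}{k}$. The inequality $(\text{trace})^2\le\text{rank}\times(\text{Frobenius norm})^2$ gives $N^2\le Q(N+N^2\rho^{2k})$. Hence $N\le2Q$ whenever $Q\rho^{2k}\le1/2$. With $k=1$,
\begin{equation}\label{smallrho}
N(\rho)\le2M\qquad\text{if }\rho^2\le1/(2M).
\end{equation}
For $\rho<1/4$, take $k=\max\{1,\lceil4ed\rho^2\rceil\}\le d$. Then $Q\le(2ed/k)^k$ and $Q\rho^{2k}\le2^{-k}$. It follows that $\log(2N(\rho))\le C(1+M\rho^2)\log M$. Using $\min(y,z)\le\sqrt{yz}$, the minimum in the definition of $\Psi(x)$ is at most
\[
C\sigma_n\sqrt{\log M}+C(x\sigma_n)^{1/2}(M\log M)^{1/4}.
\]
For $\rho\ge1/4$ it is at most $4x$. This proves the upper bound.

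The choices $\rho=1$ and $\rho=0$ give $\Psi(x)\ge x$ and $\Psi(x)\ge\sigma_n\sqrt{\log M}$. Next draw $\lfloor e^{d\rho^2/4}\rfloor$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality and a union bound, their Gram matrix is admissible with positive probability. Thus $\log(2N(\rho))\ge d\rho^2/4$. If $x\le\sigma_n\sqrt d$, the choice $\rho^2=x/(\sigma_n\sqrt d)$ gives $\Psi(x)\ge\frac12(x\sigma_n)^{1/2}d^{1/4}$. Otherwise the same bound follows from $\Psi(x)\ge x$. \qed

\subsection{Two lemmas}

\begin{lemma}\label{geom}
Steps 1--3 have the following properties.
\begin{itemize}
\item[(i)] $2|J|\le e^\ell$, and $\|v\|_\infty\le2\|v\|_J$ for all $v\in V$.
\item[(ii)] If $K_j>1$, then $R_j\le2LN(1/K_j)$.
\item[(iii)] $h\le h\ell\le\sqrt\phi\,\lambda_M$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The functionals $v\mapsto v_j$, $j\in J$, lie in the dual unit ball of $(V,\|\cdot\|_\infty)$ and are more than $1/2$ apart. Comparing volumes gives $|J|\le5^{M-1}$. Also $|J|\le p$, so $2|J|\le e^\ell$. Every coordinate functional is within $1/2$ of one indexed by $J$. Applying this to a coordinate where $|v_j|=\|v\|_\infty$ gives the second claim.

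(ii) Let $\|v\|_{[L]}=\max_{g\in\mathcal G}g^\top v$. This is $1/L$ times the sum of the $\min(L,|J|)$ largest values of $|v_i|$ over $i\in J$, and it is a norm on $V$ by (i). By the Hahn--Banach theorem,
\[
K_i=\max\{v_i:v\in V,\ \|v\|_{[L]}\le1\}.
\]
Put $\rho=1/K_j$ and $I=\{i\in J:R_i\le R_j\}$. For each $i\in I$ there is $v^i\in V$ with $v_i^i=1$ and $\|v^i\|_{[L]}\le\rho$. At most $L-1$ coordinates of $v^i$ in $J$ exceed $\rho$ in absolute value.

Join distinct $i,k\in I$ when $|v_k^i|>\rho$ or $|v_i^k|>\rho$. This graph has $R_j$ vertices and at most $(L-1)R_j$ edges. By Tur\'an's theorem it has an independent set $I'$ of size at least $R_j/(2L)$. The matrix $(v_k^i)_{i,k\in I'}$ has rank at most $M-1$, unit diagonal, and off-diagonal entries in $[-\rho,\rho]$. Hence $|I'|\le N(\rho)$. (The set $I'$ is an approximate version of a star set in the sense of \citealp{hy}.)

(iii) The extreme points of $\mathcal G$ have at most $L$ nonzero entries, each equal to $\pm1/L$. By convexity, $\|Xg\|_2^2/n\le\phi/L$ on $\mathcal G$, so $\widehat\phi\le\phi$. Since $\bar K\le2\sqrt M$, $L\ge M\ell^3$ and $\ell\ge1$,
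\[
h\ell\le2\sigma_n\sqrt{2\phi\{1+\log(1/\alpha)\}}\le\sqrt\phi\,\lambda_M .\qedhere
\]
\end{proof}

Write $\zeta=u-u^*$. For $j\in J$, let $u_j^\circ=\mathbb E\check u_j=u_j^{(1)}+K_jg_j^\top(u^*-u^{(1)})$.

\begin{lemma}\label{event}
Under Condition~\ref{c2}, the following hold together with probability at least $1-4\alpha$:
\begin{itemize}
\item[(E1)] $\|\zeta\|_\infty\le\lambda_p$;
\item[(E2)] $|\zeta_j|\le t_j$ for all $j\in J$;
\item[(E3)] $|\check u_j-u_j^\circ|\le h$ for all $j\in J_{\bar K}$;
\item[(E4)] $\sum_j\pi_j|\zeta_j|\le\lambda_M$ for all $\pi\in\Pi$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g$ be nonrandom, with $\|g\|_1\le1$ and $\|Xg\|_2^2/n\le\nu^2$, where $\nu^2\ge1/L$. The cumulant generating function of $Y_i-\mathbb EY_i$ at $y$ is $b(\theta_i+y)-b(\theta_i)-yb'(\theta_i)$. Therefore
\[
\mathbb E\exp(zg^\top\zeta)\le\exp(z^2\sigma_n^2\nu^2/2)\qquad\text{for }|z|\le n\omega/B .
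\]
For $0<x\le\log(4M^2p^2/\alpha)$, Condition~\ref{c2} permits $z=\sqrt{2x}/(\sigma_n\nu)$. This gives
\begin{equation}\label{tail}
P\big(|g^\top\zeta|>\sigma_n\nu\sqrt{2x}\big)\le2e^{-x}.
\end{equation}
The objects $J$, $K_j$, $g_j$, $R_j$ and $h$ are nonrandom. Taking $g=\mathbf e_j$ and $\nu=1$ shows that (E1) fails with probability at most $\alpha$. The same holds for (E2), because $\sum_RR^{-2}<2$. Taking $g=g_j$, $\nu^2=\widehat\phi/L$ and $x=\ell+\log(1/\alpha)$ shows that (E3) fails with probability at most $2|J|e^{-\ell}\alpha\le\alpha$.

For (E4) we use the stability of exponential weights, as in the exponential mechanism of \citet{mt}. Given $\pi\in\Pi$, let $\pi^\circ$ be the vector obtained by replacing $\check u$ with $u^\circ$ in its definition. Point masses are unchanged. The vectors $\pi^\circ$ are nonrandom, and there are at most $M^2+M\bar K\le2M^2$ of them. By Jensen's inequality, for $0\le z\le n\omega/B$,
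\[
\mathbb E\exp\Big(z\sum_j\pi_j^\circ|\zeta_j|\Big)\le\max_j\mathbb Ee^{z|\zeta_j|}\le2e^{z^2\sigma_n^2/2}.
\]
So $\sum_j\pi_j^\circ|\zeta_j|$ obeys the tail bound \eqref{tail} with $\nu=1$. Take $x=\log(4M^2/\alpha)$. With probability at least $1-\alpha$, all these sums are at most $\lambda_M/8$. On (E3), each exponent defining $\pi$ is within $1$ of its counterpart in $\pi^\circ$. Hence $\pi_j\le e^2\pi_j^\circ\le8\pi_j^\circ$, and (E4) follows.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

We work on the event of Lemma~\ref{event}. Let $w^*$ attain $\emix$. Put $\psi=\Psi(\emix)\ge\emix$ and $\Gamma=\psi+\sqrt\phi\,\lambda_M$.

\medskip\noindent\emph{Part 1: the error of $\widehat u$.}
Let $k=\min\{\bar K,\lceil\psi/\emix\rceil\}$, with $k=\bar K$ if $\emix=0$. We claim that
\begin{equation}\label{split}
|\check u_j-u_j^*|\le3\psi+h\quad(j\in J_k),\qquad t_j\le C\Gamma\quad(j\in J\setminus J_k).
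\end{equation}
Put $\xi=u^*-u(w^*)$. Since $u(w^*)-u^{(1)}\in V$, identity \eqref{repr} gives $u_j^\circ-u_j^*=K_jg_j^\top\xi-\xi_j$. On $J_k$ this is at most $(k+1)\emix\le3\psi$ in absolute value. With (E3), this proves the first claim.

Now let $j\in J\setminus J_k$ and $\rho=1/K_j<1$. If $k=\bar K$, then $N(\rho)\le2M$ by \eqref{smallrho}. If $k<\bar K$, then $\emix/\rho>\psi$, and the definition of $\Psi$ forces $\sigma_n^2\log(2N(\rho))\le\psi^2$. In either case, Lemma~\ref{geom}(ii) and $L\le8M^4$ give
\[
\sigma_n^2\log R_j\le\psi^2+C\sigma_n^2\log M .
\]
This proves the second claim.

By (E2), $u_j^*$ lies in the interval onto which $\check u_j$ is clipped. Hence $|\widehat u_j-u_j^*|\le\min\{2t_j,|\check u_j-u_j^*|\}$. Together with \eqref{split} and Lemma~\ref{geom}(iii), this gives
\begin{equation}\label{uhat}
\|\widehat u-u^*\|_J\le C\Gamma .
\end{equation}

\medskip\noindent\emph{Part 2: the bounds $\widehat\varepsilon_m$.}
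Lower confidence bounds on the distances to the candidates were used by \citet{bkm} in density estimation. The pairwise comparisons follow \citet{dl} and \citet{gold}. Write $\varepsilon_m^J=\|u^{(m)}-u^*\|_J$. We show that
\begin{equation}\label{lcb}
0\le\varepsilon_m^J-\widehat\varepsilon_m\le\min\{2\emin+2\lambda_M,\ C\Gamma\}\qquad\text{for all }m.
\end{equation}
The left inequality follows from (E2), (E4) and the triangle inequality. The same events give, for $j\in J$ and $\pi\in\Pi$,
\begin{equation}\label{power}
\widehat\varepsilon_m\ge|u_j^*-u_j^{(m)}|-2t_j,\qquad \widehat\varepsilon_m\ge\sum_i\pi_i|u_i^*-u_i^{(m)}|-2\lambda_M .
\end{equation}
Let $m_0$ attain $\emin$, and let $j$ carry the point mass of the pair $(m,m_0)$. Then
\[
|u_j^*-u_j^{(m)}|\ge\|u^{(m)}-u^{(m_0)}\|_J-\emin\ge\varepsilon_m^J-2\emin .
\]
By \eqref{power}, this gives the first upper bound in \eqref{lcb}.

For the second, let $j^*\in J$ attain $\varepsilon_m^J$. If $j^*\notin J_k$, use \eqref{split} and the first inequality of \eqref{power}. If $j^*\in J_k$, put $f_j=|\check u_j-u_j^{(m)}|$ and $\pi=\pi^{mk}$. The entropy of $\pi$ is at most $\log|J|\le\ell$, so
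\[
\sum_j\pi_jf_j=h\log\sum_{j\in J_k}e^{f_j/h}+h\sum_j\pi_j\log\pi_j\ge f_{j^*}-h\ell .
\]
By \eqref{split}, $f_j$ is within $3\psi+h$ of $|u_j^*-u_j^{(m)}|$ on $J_k$. The second inequality of \eqref{power} now gives
\[
\widehat\varepsilon_m\ge\varepsilon_m^J-2(3\psi+h)-h\ell-2\lambda_M\ge\varepsilon_m^J-C\Gamma .
\]

\medskip\noindent\emph{Part 3: the error of $\widetilde w$.}
We have $\widehat\varepsilon_{\widehat m}\le\widehat\varepsilon_{m_0}\le\emin$. By \eqref{lcb},
\[
\|\widetilde u-u^*\|_J\le\widehat\varepsilon_{\widehat m}+\varepsilon_{\widehat m}^J\le4\emin+2\lambda_M .
\]
The clipping map of Step 4 is $1$-Lipschitz, and it moves $u_j^*$ by at most $\varepsilon_{\widehat m}^J-\widehat\varepsilon_{\widehat m}$. So \eqref{uhat} and \eqref{lcb} also give $\|\widetilde u-u^*\|_J\le C\Gamma$.

Both $u(w^*)$ and $u(\widetilde w)$ are within $\|\widetilde u-u^*\|_J+\emix$ of $\widetilde u$ on $J$, and their difference lies in $V$. Lemma~\ref{geom}(i) gives $\varepsilon(\widetilde w)\le4\|\widetilde u-u^*\|_J+5\emix$. Therefore
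\begin{equation}\label{wtilde}
\varepsilon(\widetilde w)\le\min\{21\emin+8\lambda_M,\ C\Gamma\}.
\end{equation}

\medskip\noindent\emph{Part 4: Step 5.}
By construction, $\varepsilon(\widehat w)\le\varepsilon(\widetilde w)+58\lambda_M$. Let $U=X^\top\widetilde Y/n$. If the safeguard accepts $\widehat w$, then $\|U-u^*\|_\infty=\varepsilon(\widehat w)\le3\lambda_p$ by (E1). If it does not, then $\|U-u^*\|_\infty\le\lambda_p<\varepsilon(\widehat w)$. In both cases,
\begin{equation}\label{safe}
\|U-u^*\|_\infty\le\min\{3\lambda_p,\ \varepsilon(\widehat w)\}.
\end{equation}
With \eqref{wtilde}, this proves \eqref{score}.

\medskip\noindent\emph{Part 5: the Lasso step.}
This is the standard construction of a solution on the true support \citep{wainwright,fanlv}. It uses only $\|U-u^*\|_\infty\le c_0\lambda/8$ and $\lambda\le\bar\lambda$.

Let $\mathcal B$ be the set of $\Delta$ supported on $S$ with $\|\Delta\|_\infty\le2b_s\lambda$. Write the gradient of $l(\cdot\,;\widetilde Y)$ at $\beta^*+\Delta$ as $H\Delta-z(\Delta)$, where
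\[
z(\Delta)=U-u^*-\{\nabla F(\beta^*+\Delta)-\nabla F(\beta^*)-H\Delta\}.
\]
For $\Delta\in\mathcal B$, Taylor's formula and Condition~\ref{c1}(iii) bound each coordinate of the term in braces by $c_1\|\Delta\|_2^2/2\le2c_1sb_s^2\lambda^2\le c_0\lambda/8$. Thus $\|z(\Delta)\|_\infty\le c_0\lambda/4$.

Map $\Delta\in\mathcal B$ to the minimizer $\Delta'$, among vectors supported on $S$, of
\[
\tfrac12\Delta'^\top H\Delta'-z(\Delta)^\top\Delta'+\lambda\|\beta^*+\Delta'\|_1 .
\]
This map is continuous, since $H_{SS}$ is positive definite. The optimality condition is $H_{SS}\Delta'_S=z_S(\Delta)-\lambda y$, where $y$ is a subgradient of the $\ell_1$ norm at $\beta_S^*+\Delta_S'$. Hence $\|\Delta'\|_\infty\le5b_s\lambda/4$, and $\Delta'\in\mathcal B$. By Brouwer's theorem the map has a fixed point $\Delta$.

The vector $\beta^*+\Delta$ satisfies the optimality conditions of \eqref{lasso} on $S$. Off $S$, Condition~\ref{c1}(ii) gives
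\[
\|H_{S^cS}\Delta_S-z_{S^c}(\Delta)\|_\infty\le(1-c_0)(1+c_0/4)\lambda+c_0\lambda/4<\lambda .
\]
By convexity, $\beta^*+\Delta$ is a global minimizer, and it satisfies \eqref{wop}. Since $b$ is strictly convex, all minimizers share the same $X\beta$ and hence the same gradient. The strict inequality forces them all to vanish off $S$. As $X_S$ has full column rank, the minimizer is unique. \qed

\subsection{Proof of Theorem~\ref{lower}}\label{app:lower}

Here $H=X^\top X/n$, $u^*=H\beta^*$ and $u^{(m)}=H\beta^{(m)}$. Any positive semidefinite matrix of rank at most $n$ arises as $H$ for some design. We take
\[
\mathcal F=\{0,\ \varsigma_1a\mathbf e_1,\dots,\varsigma_Na\mathbf e_N\},\qquad \varsigma_j\in\{\pm1\},\qquad 0<a\le\tfrac12\sigma_n\sqrt{\log(N+1)},
\]
where $1\le N\le p$, and a design with $H_{jj}\le1$ for all $j$.

Any such choice satisfies (ii). Let $P_0,\dots,P_N$ be the corresponding laws of $Y$, and let $Z_j=dP_j/dP_0$. Then $\mathbb E_0Z_j^2\le e^{na^2}\le(N+1)^{1/4}$. For disjoint events $E_0,\dots,E_N$,
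\[
\frac{\sum_jP_j(E_j)}{N+1}\le\frac{\mathbb E_0\max_jZ_j}{N+1}\le\frac{(\sum_j\mathbb E_0Z_j^2)^{1/2}}{N+1}\le(N+1)^{-3/8}<\frac45 .
\]
The events $\{\|\widehat\beta-\beta\|_\infty<a/2\}$, $\beta\in\mathcal F$, are disjoint. So are the events $\{\operatorname{supp}\widehat\beta=\operatorname{supp}\beta\}$. This proves (ii).

It remains to arrange (i) with $a\ge cr$, where $r$ is the minimum in the statement. Put $\mu=\{M\log(2p)\}^{-1/2}<5/8$.

\medskip\noindent\emph{Case 1: $x_1\le\sigma_n\sqrt{\log M}$ or $x_2\le\sigma_n/\sqrt M$.}
By Proposition~\ref{psi}, $r\le C\sigma_n\sqrt{\log\min(M,p)}$. Take $H=H_0$, $N=\min(p,M-1)$, all $\varsigma_j=1$, and $a=\frac12\sigma_n\sqrt{\log(N+1)}$. Let the priors be the members of $\mathcal F$, repeated if necessary. Then $\emin=\emix=0$, (i) holds, and $a\ge cr$.

\medskip\noindent\emph{Case 2: $x_1>\sigma_n\sqrt{\log M}$ and $x_2>\sigma_n/\sqrt M$.}
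As in \citet{du} and \citet{lsw}, we place many spikes near one low-dimensional space. Choose $\rho$ at which the minimum in the definition of $\Psi(x_2)$ is at least $\Psi(x_2)/2$. Put $N=\min\{p,N(\rho)\}$ and
\[
a=\tfrac12\min\big\{x_1,\ x_2/\rho,\ \sigma_n\sqrt{\log(N+1)}\big\}.
\]
Then $a\ge cr$ and $a\rho\le x_2/2$. Also $a\mu\le\sigma_n/(2\sqrt M)\le x_2/2$.

Take a matrix of order $N$ as in the definition of $N(\rho)$, and pad its columns with zeros to obtain $A_1,\dots,A_N\in\mathbb R^p$. Let $V_0$ be their span and $P$ the orthogonal projector onto it. Put
\[
H=\tfrac45H_0+\tfrac15P,\qquad v^j=\tfrac45A_j+\tfrac15P\mathbf e_j\in V_0 .
\]
The matrix $H$ has rank at most $n$, and its range contains $V_0$. Its diagonal entries lie in $[4/5,1]$, and $|H_{kj}|/H_{jj}\le\mu+1/4<7/8$ for $k\ne j$. Since $P$ has norm one, $\phi$ is at most its value for $H_0$. This verifies the claims about the design. Moreover,
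\[
\|H\mathbf e_j-v^j\|_\infty\le\|H_0\mathbf e_j-A_j\|_\infty\le\mu+\rho .
\]

Each $v^j$ is nonzero, because its $j$th entry is at least $4/5$. Choose a linear functional $f$ on $V_0$ that vanishes at none of them, and choose $\varsigma_j$ so that $f(\varsigma_jv^j)>0$. Let $f_0=\max_jf(\varsigma_jav^j)$. The rays through the points $\varsigma_jav^j$ meet the affine space $\{f=f_0\}$ in finitely many points. That space has dimension at most $M-2$, so these points lie in the convex hull of $M-1$ of its elements. Call them $u^{(2)},\dots,u^{(M)}$, and put $u^{(1)}=0$. The convex hull of all $M$ vectors contains $0$ and every $\varsigma_jav^j$.

Finally, choose priors with $H\beta^{(m)}=u^{(m)}$. For each $\beta^*\in\mathcal F$ we get $\emin\le\varepsilon_1\le a\le x_1$ and $\emix\le a(\mu+\rho)\le x_2$. \qed

\subsection{Proof of Theorem~\ref{weights}}

Let $\Lambda_m=n\{l(\beta^{(m)};Y)-l(\beta^*;Y)\}$, so that $\bar w_m\propto e^{-\Lambda_m/(nT)}$. Integrating the densities gives
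\[
\mathbb Ee^{-\Lambda_m/2}=e^{-nD_m^-/2},\qquad \mathbb Ee^{\Lambda_m}=e^{nD_m^+}.
\]
Apply Markov's inequality and $e^{-nT}\le\alpha/M$. With probability at least $1-2\alpha$,
\[
D_m^-/T-2\le\Lambda_m/(nT)\le D_m^+/T+1\qquad\text{for all }m.
\]
Then $\bar w_m\le\kappa e^{-D_m^-/T}\bar w_{m'}$ for all $m$ and all $m'\in\cA$. Some $m'\in\cA$ has weight at most $1/|\cA|$, so $\bar w_m\le q_m$ for every $m$. Since $D_m^-\ge0$, any two weights in $\cA$ are within a factor $\kappa$ of each other. The stated bounds on the weights follow. The triangle inequality also gives $\varepsilon(\bar w)\le r_\cA$.

On the event of Lemma~\ref{event}, we claim that $\varepsilon(\widehat w)\le\max\{\varepsilon(\bar w),29\emin\}$. This is clear if Step 5 accepts $\bar w$, so suppose that it does not. If $\emin>\lambda_M$, then \eqref{wtilde} gives $\varepsilon(\widetilde w)\le29\emin$. Otherwise it gives $\varepsilon(\widetilde w)\le29\lambda_M$, and so
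\[
\varepsilon(\bar w)>58\lambda_M-29\lambda_M\ge\varepsilon(\widetilde w).
\]
This proves the claim. As $\emin\le r_\cA$, inequality \eqref{safe} yields $\|U-u^*\|_\infty\le29r_\cA$. Part 5 of the proof of Theorem~\ref{main} then applies unchanged. \qed

\subsection{Proof of Corollary~\ref{cor}}

We list what is used from \citet{xu}. Their Condition 1 gives ours with $c_1=O(1)$, with $b_s$ changed by a constant factor, and with $d_0=\frac12\min_{j\in S}|\beta_j^*|$. Their Condition 2 and their bound on $\log p$ give
\[
\sqrt{\log p/n}=o(\lambda_0),\quad b_s\lambda_0=o(n^{-\gamma}\log n),\quad n^{-\gamma}\log n\le d_0,\quad sb_sn^{-\gamma}\log n=o(1).
\]
Hence $\lambda=o(\bar\lambda)$ and $b_s\lambda=o(a_n)$. Also $\lambda_p=o(\lambda_0)$ when $\alpha\to0$ slowly.

Put $y_m=\|H(\beta^{(m)}-\beta^*)\|_\infty+\delta_m$. By Taylor's formula, their Condition 4(i) gives $\varepsilon_m=O(y_m)$, and their Condition 4(iii) gives $D_m^-\asymp\delta_m$. Their Condition 5 gives $y_m=O(\lambda_0/\eta)$ on $\cA$.

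(a) For $\alpha\to0$ slowly, $\lambda_M=o\{\lambda_0/(1+\eta)\}$. Therefore $r_n=O\{\min(\lambda_0,\lambda_0/\eta)\}=O\{\lambda_0/(1+\eta)\}$. So \eqref{window} holds, and Theorem~\ref{main} gives \eqref{old1}.

(b) Choose the constant in $T$ so that $D_m^-/T\ge(\eta/\tau)\delta_m$. For $\alpha\to0$ slowly, $nT\ge\log(M/\alpha)$. Their assumption $(\eta/\tau)sa_n^2=O(1)$ gives $D_m^+=O(T)$ on $\cA$. Put
\[
q'=\frac{|\cA^c|}{|\cA|}\exp\Big\{-\frac\eta\tau\min_{m\notin\cA}\delta_m\Big\},
\]
with $q'=0$ if $\cA^c$ is empty. Their Condition 6 gives $q'\to0$ and $q'y_m=O(\lambda_0/\eta)$ on $\cA^c$. Thus $q=O(q')\to0$ and $r_\cA=O(\lambda_0/\eta)$. It follows that $\min(r_n,r_\cA)=O\{\lambda_0/(1+\eta)\}$, and Theorem~\ref{weights} gives \eqref{old1} and \eqref{old2}. \qed

\end{document}
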